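# Uniformity in the number of neighbors by leaving two observations out

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kara, Laksaci, Rachdi and Vieu stated convergence rates, uniform in the number of neighbors (UINN), for kNN kernel estimators with a functional covariate. We give a short proof of these rates at a fixed point. It assumes independent data, Hölder models, doubling small ball probabilities, a kernel bounded above and below on its support, and sufficiently large numbers of neighbors. A kNN bandwidth is one of the observed distances, so it becomes deterministic once an observation is set aside. Bernstein's inequality and a union bound can then replace empirical process theory, and no entropy or smoothness condition on the kernel is needed.

The conditional distribution rate is obtained as published. We show by examples that the other three published assertions need additional hypotheses. For regression with a bounded conditional moment of order $q\ge2$, we prove the rate in probability, and almost completely under a summability condition that is sharp for polynomial numbers of neighbors. For the conditional density and hazard, we prove the almost complete rates when the kernel is normalized and small intervals around the target response have probability comparable to their length.

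*Keywords:* Functional data analysis; kNN estimator; UINN consistency; Sample compression; Almost complete convergence.

*Subject classifications:* 62G05, 62G07, 62G08, 62G20.

## 1. Introduction

Nearest-neighbor smoothing adapts its bandwidth to the local concentration of the data through a single integer $k$. Its finite-dimensional theory is presented in [10]; for functional covariates, see [4, 7]. Since $k$ is usually selected from the sample, one needs error bounds that hold for a whole range of values at once.

Kara, Laksaci, Rachdi and Vieu [11, Theorem 3.1] stated such bounds for the regression, conditional distribution, conditional density and hazard operators. Their argument traps the random bandwidth in a deterministic interval. It then appeals to the uniform-in-bandwidth theory of [12], which works under an entropy condition in the tradition of Einmahl and Mason [6]. To our knowledge, later UINN results for functional data, such as [3, 18], take the same route.

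More direct arguments exist for related problems. Lian [15] conditions on the covariates to study functional regression along one sequence $k_n$. Kpotufe [13] combines this conditioning with a union bound and Vapnik–Chervonenkis (VC) inequalities. His regression bound is uniform in $k$, but carries an extra factor given by a high quantile of the noise. VC methods also underlie the nearest-neighbor bounds of [1, 19]. None of these works treats the density estimator of [11]. Its second bandwidth depends on the responses, so conditioning on the covariates does not fix it.

The purpose of this paper is to derive all four rates from one elementary observation. Whatever the numbers of neighbors, each of the two bandwidths is the distance to some data point. There are at most $n^2$ choices for these two points, and given them the remaining observations are still independent. The device is borrowed from sample compression [8, 16]. Chaudhuri and Dasgupta [5] use a close relative of it when they condition on the neighbor that determines a ball. Our contribution is to apply it to both bandwidths, so that a single lemma controls the radii, the bias and the fluctuations. We need no covering numbers, bandwidth grid or uniform-in-bandwidth theorem. One further classical inequality deals with the tails of an unbounded response.

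The theorem of [11] cannot be proved exactly as printed, because its regression, density and hazard assertions admit counterexamples. We keep its estimators and its rates, and add the conditions mentioned in the abstract.

Section 2 introduces the models, and Section 3 states the theorem and compares its hypotheses with those of [11]. Section 4 deals with data-driven choices and Section 5 with the counterexamples. The proofs are gathered in Section 6, and Section 7 contains some final comments.

## 2. Models and Estimators

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Fix $x\in\mathcal F$, a neighborhood $N_x$ of $x$, and $y\in\mathbb R$. Put
$$D=d(x,X),\qquad R=|Y-y|,$$
and define $D_i$ and $R_i$ likewise. We write
$$\phi_x(h)=\Pr(D\le h),\qquad p(h)=\Pr(D<h/2),\qquad \phi_x^{-1}(u)=\inf\{h:\phi_x(h)\ge u\}.$$
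Let $H_k$ be the $k$th smallest of the $D_i$, and $L_\ell$ the $\ell$th smallest of the $R_i$. For a kernel $K$, set
$$w_{k,i}=\frac{K(D_i/H_k)}{\sum_{j=1}^nK(D_j/H_k)}.$$
Quotients with a zero denominator are set to zero. Below, $c$ and $C$ are generic positive constants, and $\beta,\gamma>0$.

For the conditional distribution function $F^z(y)=\Pr(Y\le y\mid X=z)$, the estimator and the model are
$$\widehat F^x(y)=\sum_iw_{k,i}\mathbf 1_{\{Y_i\le y\}},\qquad |F^z(y)-F^x(y)|\le C\,d(x,z)^\beta\quad(z\in N_x).\tag{1}$$
For the regression operator $m(z)=\mathrm E(Y\mid X=z)$, they are
$$\widehat m(x)=\sum_iw_{k,i}Y_i,\qquad |m(z)-m(x)|\le C\,d(x,z)^\beta\quad(z\in N_x).\tag{2}$$
For the conditional density, we suppose that for $z\in N_x$ the conditional law has a density $f^z$ on a fixed neighborhood of $y$. The estimator and the model, for $t$ in this neighborhood, are
$$\widehat f^x(y)=\frac1{L_\ell}\sum_iw_{k,i}K(R_i/L_\ell),\qquad |f^z(t)-f^x(y)|\le C\{d(x,z)^\beta+|t-y|^\gamma\}.\tag{3}$$
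When $F^x(y)<1$, the hazard $r^x(y)=f^x(y)/\{1-F^x(y)\}$ is estimated by
$$\widehat r^x(y)=\widehat f^x(y)/\{1-\widehat F^x(y)\}.$$

These models follow from the Hölder conditions of [11]. The exponents there are labeled differently in the models and in the theorem, and we give each operator the exponent of its own model.

The integers $k$ and $\ell$ range over deterministic intervals $[k_{1,n},k_{2,n}]$ and $[\ell_{1,n},\ell_{2,n}]$ contained in $[1,n]$. The notation $U_n=O(a_n)+O_{a.co.}(b_n)$ means that $\sum_n\Pr\{|U_n|>C(a_n+b_n)\}<\infty$ for some $C$.

## 3. UINN asymptotics

Three assumptions are common to all the operators.

**(A1)** $\Pr(D=0)=0$, and $p(h)\ge c\,\phi_x(h)>0$ for all $h>0$.

**(A2)** $K$ is measurable and $c\,\mathbf 1_{(0,1/2)}\le K\le C\,\mathbf 1_{(0,1/2)}$.

**(A3)** $\delta_n:=\sqrt{\ln n/k_{1,n}}\to0$.

Two more are used only for the density and the hazard.

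**(A4)** $\Delta_n:=\sqrt{n\ln n/(k_{1,n}\ell_{1,n})}\to0$.

**(A5)** $\int_{\mathbb R}K(|u|)\,du=1$, and $cb\le\Pr(R\le b)\le Cb$ for all small $b>0$.

Assumptions (A1)–(A4) follow from the setting of [11], whose hypotheses are these:

- (H1): $\phi_x>0$, and $\phi_x(sh)/\phi_x(h)\to\tau_x(s)$ as $h\to0$, for $0<s<1$.
- (H2): the class of functions $K\{d(x,\cdot)/h\}$, $h>0$, is pointwise measurable and has a finite uniform entropy integral.
- (H3): (A2) holds, $K$ is continuously differentiable on $(0,1/2)$, and $K(1/2)-\int_0^{1/2}K'\tau_x>0$.
- (H4) and (H4′): stronger forms of (A3) and (A4), in which $k_{1,n}$ is replaced by $\min\{k_{1,n},n\phi_x^{-1}(k_{1,n}/n)\}$.

Only (A1) needs checking. The bandwidth in [11] is defined by a ball containing exactly $k$ points, which exists almost surely for $k<n$ only if $D$ has no atoms. Next, (A2) gives $K(1/2)=0$, so (H3) forces $\tau_x(s)>0$ for some $s<1/2$. Hence $p(h)\ge\phi_x(sh)\ge c\phi_x(h)$ for $h$ below some $h_0$, while $p(h)\ge p(h_0)>0$ for $h\ge h_0$.

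Assumption (A5) does not appear in [11]. Its second half holds, for instance, if $Y$ has a density that is continuous and positive at $y$.

**Theorem 3.1.** *Assume (A1)–(A3).*

*(i) Under model (1),*
$$\sup_{k_{1,n}\le k\le k_{2,n}}|\widehat F^x(y)-F^x(y)|=O\Big\{\phi_x^{-1}\Big(\frac{k_{2,n}}n\Big)^\beta\Big\}+O_{a.co.}(\delta_n).$$

*(ii) Under model (2), suppose that $\mathrm E(|Y|^q\mid X)\le C$ almost surely for some $q\ge2$. Put $\pi_n=k_{1,n}^{1-q/2}(\ln n)^{-q/2}$. There is a constant $C'$ such that, for large $n$,*
$$\Pr\Big[\sup_{k_{1,n}\le k\le k_{2,n}}|\widehat m(x)-m(x)|>C'\Big\{\phi_x^{-1}\Big(\frac{k_{2,n}}n\Big)^\beta+\delta_n\Big\}\Big]\le C'(n^{-2}+\pi_n).$$
*Thus the rate in (i) holds for $\widehat m(x)$ in probability, and it holds almost completely if $\sum_n\pi_n<\infty$. If $\mathrm E(e^{c|Y|}\mid X)\le C$ almost surely, the term $\pi_n$ can be omitted.*

*(iii) Under model (3), (A4) and (A5),*
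$$\sup_{k_{1,n}\le k\le k_{2,n}}\ \sup_{\ell_{1,n}\le\ell\le\ell_{2,n}}|\widehat f^x(y)-f^x(y)|=O\Big\{\phi_x^{-1}\Big(\frac{k_{2,n}}n\Big)^\beta+\Big(\frac{\ell_{2,n}}n\Big)^\gamma\Big\}+O_{a.co.}(\Delta_n).$$

*(iv) Under the conditions of (iii), suppose that $F^x(y)<1$ and that model (1) holds with the same $\beta$. Then the bound in (iii) also holds for $|\widehat r^x(y)-r^x(y)|$.*

The proof is in Section 6.

## 4. Application: data-driven numbers of neighbors

Let $\widehat k\in[k_{1,n},k_{2,n}]$ and $\widehat\ell\in[\ell_{1,n},\ell_{2,n}]$ be arbitrary integer-valued functions of the sample. The cross-validation rules of [11] are examples.

**Corollary 4.1.** *Under the conditions of each part of Theorem 3.1, its conclusion holds for the estimator computed with $\widehat k$ and $\widehat\ell$. In parts (i), (iii) and (iv), the error is moreover bounded, with probability $1-O(n^{-2})$, by a constant times the stated rate with $\widehat k$ in place of $k_{1,n},k_{2,n}$ and $\widehat\ell$ in place of $\ell_{1,n},\ell_{2,n}$.*

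The second assertion shows that the bounds for these three operators do not deteriorate when the search range is widened, as long as the assumptions remain valid.

## 5. Some counterexamples

The normalization in (A5) is clearly needed: doubling $K$ preserves (H1)–(H4′) and doubles $\widehat f^x(y)$. The examples below account for the other differences from [11].

In all of them, $\mathcal F=\mathbb R$, $x=y=0$ and
$$K(s)=\tfrac43(1-s)\mathbf 1_{(0,1/2)}(s).$$
Both ranges reduce to the single value $k=\ell=\lfloor n^a\rfloor$, with $0<a<1$. In (i)–(iv), $X$ is uniform on $(0,1)$, the kernel is normalized and (H1)–(H4) hold. In (ii)–(iv), (H4′) holds as well.

**(i) Heavy tails.** Suppose that $q\ge2$ and $a(q-2)<2$. Choose $s>q$ with $a(s-2)<2$. Let $Y$ be symmetric and independent of $X$, with $\Pr(|Y|>t)=t^{-s}$ for $t\ge1$. The moment condition holds, and model (2) holds for every $\beta$. Yet the almost complete regression rate fails for large $\beta$.

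For these sequences, $\sum_n\pi_n<\infty$ exactly when $a(q-2)\ge2$. Our summability condition is therefore sharp for them.

**(ii) Too little mass near $y$.** Take $a=4/5$, and let $Y$ be independent of $X$ with density $|t|$ on $[-1,1]$. Model (3) holds with $\beta=\gamma=1$, so the rate stated in [11] is $n^{-1/5}$. The actual error is of order $n^{-1/10}$.

**(iii) Too much mass near $y$.** Take $a=3/5$. Let $Y$ have conditional density on $[-1,1]$ equal to $1/2$ if $X\le1/2$, and to $|t|^{-1/2}/4$ otherwise. Model (3) holds with $f^x(y)=1/2$, but $\widehat f^x(y)=0$ with probability tending to one.

**(iv) The hazard exponent.** Take $a=4/5$. Given $X=z$, let $Y$ have density $(1+\sqrt z)/4$ on $[-2,-1)$, $1/4$ on $[-1,1]$, and $(1-\sqrt z)/4$ on $(1,2]$. The density error is $O(n^{-1/5})$, whereas the hazard error is of order $n^{-1/10}$. So the exponent for the hazard must be valid in both (1) and (3).

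**(v) Another reading of (H3).** If $K(1/2)$ were read as a left limit, (H3) would allow $\tau_x\equiv0$. Take $a=1/3$ and $\phi_x(h)=e^{1-1/h}$ on $(0,1]$. Then (H1)–(H4) hold in this reading, but with probability tending to one every $K(D_i/H_k)$ vanishes. Hence (A1) cannot simply be dropped.

## 6. Proofs of the results of Sections 3, 4 and 5

Throughout, $n$ is large. We write $u\lesssim v$ if $u\le Cv$ with $C$ independent of $n$, $k$, $\ell$, the bandwidths and the sample. We write $u\asymp v$ if also $v\lesssim u$. Put $\rho_k=\phi_x^{-1}(k/n)$. By right continuity, $n\phi_x(\rho_k)\ge k$.

The proof of the theorem uses two classical inequalities. Let $\zeta_i$ be finitely many independent real variables, let $T=\sum_i(\zeta_i-\mathrm E\zeta_i)$, and let $t>0$.

*Bernstein's inequality* [2, Theorem 2.10]. Suppose that $\sum_i\mathrm E|\zeta_i|^j\le j!\,vM^{j-2}/2$ for all integers $j\ge2$. This is the case if $|\zeta_i|\le M$ and $\sum_i\mathrm E\zeta_i^2\le v$. Then
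$$\Pr(|T|>\sqrt{2vt}+Mt)\le2e^{-t}.$$

*The Fuk–Nagaev inequality* [9; 17, Corollary 1.8]. For $q\ge2$ there are constants $C_q,c_q>0$ such that
$$\Pr(T>t)\le C_qt^{-q}\sum_i\mathrm E|\zeta_i-\mathrm E\zeta_i|^q+\exp\Big(-\frac{c_qt^2}{\sum_i\operatorname{Var}\zeta_i}\Big).$$

Our main tool is the next lemma, whose short proof is given after that of Corollary 4.1.

**Lemma 6.1.** *Let $g_{h,b}(X,Y)$ be jointly measurable in $(h,b,X,Y)$, with $|g_{h,b}|\le M$ for a measurable $M=M(h,b)$. For deterministic $h,b\ge0$, define*
$$S(h,b)=\sum_ig_{h,b}(X_i,Y_i),\qquad \mu(h,b)=n\mathrm Eg_{h,b}(X,Y),\qquad v(h,b)=n\mathrm Eg_{h,b}^2(X,Y).$$
*With probability at least $1-2n^{-2}$, these functions satisfy*
$$|S-\mu|\le3\sqrt{v\ln n}+8M\ln n\tag{4}$$
*at all the points $(h,b)=(H_k,L_\ell)$, $1\le k,\ell\le n$.*

If $g_{h,b}$ is an indicator, then $v=\mu$ and (4) gives $|S-\mu|\le\mu/2+13\ln n$. Therefore
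$$S\asymp\mu\quad\text{as soon as one of them exceeds }100\ln n.\tag{5}$$

### Proof of Theorem 3.1

We apply the lemma to at most eight families $g_{h,b}$. We work on the event where (4) holds for all of them and every $D_i$ is positive. This event has probability at least $1-16n^{-2}$, and the estimates below hold on it for all $k$ and $\ell$ in their ranges.

**Step 1: the weights.** Use the indicators of $\{D\le h\}$ and $\{D<h/2\}$. At $h=H_k$, the first count is at least $k$. The second count, which we call $N_k$, is less than $k$. By (A3), (5) and (A1),
$$k\lesssim n\phi_x(H_k)\lesssim np(H_k)\asymp N_k<k.\tag{6}$$
All these quantities are thus of order $k$. Then (A2) and (4) give
$$\sum_iK(D_i/H_k)\asymp k,\qquad w_{k,i}\asymp k^{-1}\mathbf 1_{\{D_i<H_k/2\}},\qquad np(H_k)\le k+C\sqrt{k\ln n}.\tag{7}$$

**Step 2: one bound for all the operators.** Let $\theta$ be a constant, let $h_0\in(0,\infty]$, and let $G_b$ be a function of $Y$. Suppose that $|G_b|\lesssim M_b$ and that, almost surely on $\{D\le h_0\}$,
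$$\mathrm E(G_b^2\mid X)\lesssim\sigma_b^2,\qquad |\mathrm E(G_b\mid X)-\theta|\lesssim\min(D^\beta,1)+\eta_b,\tag{8}$$
where $M_b,\sigma_b\ge1$. We claim that, if $H_k\le h_0$ and $b=L_\ell$ is a value for which these bounds hold, then
$$\Big|\sum_iw_{k,i}G_b(Y_i)-\theta\Big|\lesssim\rho_k^\beta+\eta_b+\sigma_b\sqrt{\frac{\ln n}k}+M_b\frac{\ln n}k.\tag{9}$$

Take $g_{h,b}=K(D/h)\{G_b(Y)-\theta\}$. For $h\le h_0$ we have $|g_{h,b}|\lesssim M_b$ and $v\lesssim\sigma_b^2\,np(h)$. Splitting the expectation according to whether $D\le\rho_k$ gives
$$|\mu|\lesssim np(h)(\rho_k^\beta+\eta_b)+n\Pr(\rho_k<D<h/2).$$
The last term is at most $\{np(h)-k\}_+$, because $n\phi_x(\rho_k)\ge k$. At $h=H_k$ it is therefore $\lesssim\sqrt{k\ln n}$, by (7). Inserting these bounds in (4) and dividing by $\sum_iK(D_i/H_k)\asymp k$ proves (9).

**Step 3: the conditional distribution.** Take $G=\mathbf 1_{\{Y\le y\}}$ and $\theta=F^x(y)$. Since $F^z(y)$ is bounded, model (1) gives (8) with $h_0=\infty$, $M=\sigma=1$ and $\eta=0$. Hence
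$$|\widehat F^x(y)-F^x(y)|\lesssim\rho_k^\beta+\sqrt{\ln n/k},\tag{10}$$
which proves (i).

**Step 4: the conditional density.** By (A5), $\Pr(R\le b)\asymp\min(b,1)$ for all $b>0$, so $R$ satisfies the analogue of (A1). By (A4), $\ell_{1,n}/\ln n\to\infty$. The argument for (6), applied to $R$, thus gives
$$\min(L_\ell,1)\asymp\ell/n.$$

Take $G_b=b^{-1}K(R/b)$ and $\theta=f^x(y)$, and fix a small $h_0\le1$. For $b\le h_0$ and $D\le h_0$,
$$\mathrm E(G_b\mid X)=\int K(|u|)f^X(y+bu)\,du=f^x(y)+O(D^\beta+b^\gamma),$$
and $\mathrm E(G_b^2\mid X)\lesssim b^{-1}\mathrm E(G_b\mid X)\lesssim b^{-1}$. So (8) holds with $M_b=\sigma_b^2=1/b$ and $\eta_b=b^\gamma$. If $H_k\le h_0$ and $L_\ell\le h_0$, then (9) and (A4) yield
$$|\widehat f^x(y)-f^x(y)|\lesssim\rho_k^\beta+\Big(\frac\ell n\Big)^\gamma+\sqrt{\frac{n\ln n}{k\ell}}.\tag{11}$$

In the remaining case, (6) and its analogue for $R$ give $\max(k,\ell)\gtrsim n$. Since $\phi_x(0)=0$, the right side of (11) is then bounded away from zero. The left side is bounded, because at most $\min(k,\ell)$ terms of the estimator are nonzero:
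$$\widehat f^x(y)\lesssim\frac{\min(k,\ell)}{kL_\ell}\lesssim\frac n{\max(k,\ell)}\lesssim1.$$
Thus (11) holds in all cases, and (iii) follows.

**Step 5: the hazard.** Omitting the arguments $x$ and $y$, we have
$$\widehat r-r=\frac{\widehat f-f+r(\widehat F-F)}{1-\widehat F}.\tag{12}$$
By model (1), $1-F^z(y)\ge c$ on a ball of some radius $h_1>0$ around $x$. Hence, for every $h>0$,
$$\Pr(D<h/2,\ Y>y)\ge c\,p\{\min(h,h_1)\}\gtrsim p(h).$$
By (5) and (6), at least a constant times $k$ observations satisfy $D_i<H_k/2$ and $Y_i>y$. So $1-\widehat F\gtrsim1$, by (7). Now (10) and (12) show that the bound (11) holds for $|\widehat r-r|$, which proves (iv).

**Step 6: the regression.** Take $G=Y\mathbf 1_{\{|Y|\le1/\delta_n\}}$ and $\theta=m(x)$, and put $\xi=|Y|\mathbf 1_{\{|Y|>1/\delta_n\}}$. The moment condition shows that $m(X)$ is bounded and that
$$\mathrm E(\xi\mid X)\le\delta_n\mathrm E(Y^2\mid X)\lesssim\delta_n.$$
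So (8) holds with $h_0=\infty$, $M=1/\delta_n$, $\sigma=1$ and $\eta=\delta_n$. Let $\xi_{(i)}$ be the value of $\xi$ at the $i$th nearest neighbor of $x$, with ties broken by index. By (9) and (7),
$$|\widehat m(x)-m(x)|\lesssim\rho_k^\beta+\delta_n+\frac1k\sum_{i\le k}\xi_{(i)}.$$

For $j\ge1$, put $u_j=2^jk_{1,n}$ and $T_j=\sum_{i\le\min(u_j,n)}\xi_{(i)}$. Every $k$ lies in some interval $[u_j/2,u_j]$, and the last term above is then at most $2T_j/u_j$. It remains to bound these ratios.

Given $X_1,\dots,X_n$, the $\xi_{(i)}$ are independent, with means $O(\delta_n)$ and bounded moments of order $q$. Note that $u_j\delta_n^2=2^j\ln n$. For a large enough constant $A$, the Fuk–Nagaev inequality, applied conditionally, gives
$$\Pr(T_j>Au_j\delta_n)\le Cu_j(u_j\delta_n)^{-q}+e^{-u_j\delta_n^2}=C\,2^{-j(q-1)}\pi_n+n^{-2^j}.$$
The sum over $j\ge1$ is $O(\pi_n+n^{-2})$, which proves the inequality in (ii). Moreover, $\pi_n\le1/\ln n\to0$.

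Under the exponential moment condition, use Bernstein's inequality instead, with $v=Cu_j$, $M=C$ and $t=u_j\delta_n^2$. It bounds the same probability by $2n^{-2^j}$, so the term $\pi_n$ disappears. ∎

### Proof of Corollary 4.1

The error at $(\widehat k,\widehat\ell)$ is at most the supremum of the errors. For the second assertion, (10), (11) and the hazard bound hold for all $k$ and $\ell$ on one event of probability $1-O(n^{-2})$. ∎

### Proof of Lemma 6.1

Fix two indices $j$ and $j'$, possibly equal, and condition on the corresponding observations. The point $(h,b)=(D_j,R_{j'})$ is now fixed, and the other observations are independent copies of $(X,Y)$.

By Bernstein's inequality with $t=4\ln n$, their contribution to $S-\mu$ is at most $\sqrt{8v\ln n}+4M\ln n$ in absolute value, except with probability $2n^{-4}$. The one or two remaining observations contribute at most $4M\le4M\ln n$. So (4) holds at $(D_j,R_{j'})$ with probability at least $1-2n^{-4}$.

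There are $n^2$ pairs $(j,j')$, and every $(H_k,L_\ell)$ is one of the points $(D_j,R_{j'})$. A union bound completes the proof. ∎

### Verification of the examples

The functions $K(|\cdot|/h)$ increase with $h$, so their subgraphs form a chain, which is a VC class. Each of them is a pointwise limit along rational values increasing to $h$. Hence (H2) holds. In (i)–(iv) we have $\phi_x(h)=h$ on $(0,1)$ and $\tau_x(s)=s$, and the other hypotheses are immediate.

*Example (i).* Take $\beta\ge a/\{2(1-a)\}$, so that $\rho_k^\beta\lesssim\delta_n$. By Step 1, on an event that depends only on the $X_i$ and has probability tending to one, a number of order $k$ of the weights are of order $1/k$.

For independent symmetric variables, Lévy's inequality [14, Proposition 2.3] states that
$$\Pr\Big(\max_i|\zeta_i|>t\Big)\le2\Pr\Big(\Big|\sum_i\zeta_i\Big|>t\Big).$$
Apply it conditionally to $\zeta_i=w_{k,i}Y_i$. For each fixed $A>0$, we obtain
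$$\Pr\{|\widehat m(x)|>A\delta_n\}\gtrsim k(k\delta_n)^{-s}=k^{1-s/2}(\ln n)^{-s/2}.$$
The resulting series diverges, because $a(s/2-1)<1$.

*Example (ii).* Here $\Pr(R\le b)=b^2$ for $b\le1$, so the argument for (6) gives $L_\ell\asymp n^{-1/10}$. By (5), the number of indices with $D_i<H_k/2$ and $R_i<L_\ell/2$ is of order $kL_\ell^2\asymp n^{3/5}$. Hence $\widehat f^x(y)\asymp L_\ell$ with probability tending to one, whereas $f^x(y)=0$.

*Example (iii).* Here $\Pr(R\le b)\asymp\sqrt b$ for $b\le1$. With probability tending to one, $L_\ell\asymp n^{-4/5}$ and $H_k\asymp n^{-2/5}$. The expected number of indices with $D_i\le Cn^{-2/5}$ and $R_i\le Cn^{-4/5}$ is $O(n^{-1/5})$, which proves the claim.

*Example (iv).* Theorem 3.1(iii) applies with $\beta=\gamma=1$ and gives the density rate. Since $F^z(y)=1/2+\sqrt z/4$, the family $g_h=K(D/h)(\mathbf 1_{\{Y\le y\}}-1/2)$ has $\mu\asymp np(h)\sqrt h$ for $h\le1$. By (4) and (6), $\widehat F-F\asymp\sqrt{H_k}\asymp n^{-1/10}$ with probability tending to one. The claim follows from (12), as $r=1/2$.

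*Example (v).* With probability tending to one, $H_k\le h_n:=\phi_x^{-1}(2k/n)$. Since $\phi_x(h/2)=\phi_x(h)^2/e$, the expected number of indices with $D_i<h_n/2$ is $4k^2/(en)$, which tends to zero. ∎

## 7. Concluding remarks

The uniformity in Theorem 3.1 comes from the fact that a sample offers only $n^2$ pairs of nearest-neighbor bandwidths. The cost of the union bound is the factor $\ln n$ that is already present in the rates of [11]. Hypothesis (H2), the differentiability of $K$ and the restrictions on $n\phi_x^{-1}(k_{1,n}/n)$ are all unnecessary.

Step 2 also gives the bias at the radius $\phi_x^{-1}(k/n)$ itself. Arguments that trap $H_k$, as in [11, 15], lead first to the radius $\phi_x^{-1}(Ck/n)$ with $C>1$. Our bound needs no comparison between these two radii, because the probability mass beyond the smaller one is absorbed in the stochastic term.

Like the theorem of [11], our results concern fixed $x$ and $y$ and independent observations. They do not recover the theorem of [12] on a continuum of bandwidths. The point of the proof is that kNN estimators can be analyzed without it.

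## References

[1] Balsubramani, A., Dasgupta, S., Freund, Y. and Moran, S. (2019). An adaptive nearest neighbor rule for classification. *Adv. Neural Inf. Process. Syst.*, **32**. arXiv:1905.12717.

[2] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press, Oxford.

[3] Bouzebda, S. and Nezzal, A. (2022). Uniform consistency and uniform in number of neighbors consistency for nonparametric regression estimates and conditional U-statistics involving functional data. *Jpn. J. Stat. Data Sci.*, **5**, 431–533.

[4] Burba, F., Ferraty, F. and Vieu, P. (2009). k-nearest neighbor method in functional nonparametric regression. *J. Nonparametr. Statist.*, **21**, 453–469.

[5] Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. *Adv. Neural Inf. Process. Syst.*, **27**, 3437–3445.

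[6] Einmahl, U. and Mason, D.M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.*, **33**, 1380–1403.

[7] Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis: Theory and Practice.* Springer, New York.

[8] Floyd, S. and Warmuth, M. (1995). Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Mach. Learn.*, **21**, 269–304.

[9] Fuk, D.H. and Nagaev, S.V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.*, **16**, 643–660.

[10] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

[11] Kara, L.-Z., Laksaci, A., Rachdi, M. and Vieu, P. (2017). Data-driven kNN estimation in nonparametric functional data analysis. *J. Multivariate Anal.*, **153**, 176–188. Our citations refer to the accepted manuscript, doi:10.1016/j.jmva.2016.09.016.

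[12] Kara-Zaitri, L., Laksaci, A., Rachdi, M. and Vieu, P. (2017). Uniform in bandwidth consistency for various kernel estimators involving functional data. *J. Nonparametr. Statist.*, **29**, 85–107.

[13] Kpotufe, S. (2011). k-NN regression adapts to local intrinsic dimension. *Adv. Neural Inf. Process. Syst.*, **24**. arXiv:1110.4300.

[14] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[15] Lian, H. (2012). Convergence of nonparametric functional regression estimates with functional responses. *Electron. J. Statist.*, **6**, 1373–1391. arXiv:1111.6230.

[16] Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

[17] Nagaev, S.V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.*, **7**, 745–789.

[18] Novo, S., Aneiros, G. and Vieu, P. (2019). Automatic and location-adaptive estimation in functional single-index regression. *J. Nonparametr. Statist.*, **31**, 364–392.

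[19] Portier, F. (2021). Nearest neighbor process: weak convergence and non-asymptotic bound. arXiv:2110.15083.
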